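\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{family}{Game family description}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{The Cost of Getting Close to Many Targets:\\
Nearly Tight Bounds for BL-WoLF-Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Conitzer and Sandholm's game \emph{get-close-to-the-target}, two players
pick points of $\{1,\dots,n\}$, and the one closer to a hidden target wins.
Binary search keeps a learner's total loss against an informed opponent
logarithmic in $n$, however long play lasts. They extended this to two random
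targets, one of which dominates the other. We ask how far such a guarantee can
be taken.

In our family, each round's target is drawn from a list of at most $m$, with
unknown positions, probabilities and stakes. Stakes are at most $1$, equal
actions are a draw, and the learner sees its payoff and the opponent's action.
We prove that for large $n$ the optimal bound on the expected total loss is
\[
\Omega\Big(\log n\cdot\min\Big\{m,\frac{\log n}{\log\log n}\Big\}\Big)
\qquad\text{and}\qquad
O\big(\log n\cdot\min\{m,\log n\}\big).
\]
It is therefore $\Theta(m\log n)$ for $m\le\log n/\log\log n$. With arbitrarily
many targets it is $\log^2 n$, up to a factor $O(\log\log n)$. The upper bound
depends neither on the number of rounds nor on any gap between payoffs. The
lower bound shows that the loss of binary search cannot be matched, although
one of the $n$ actions is always a maximin strategy. We also show that the
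original, asymmetric rule for equal actions makes bounded loss impossible with
three targets.
\end{abstract}

\section{Introduction}

A player who does not know which zero-sum game is being played must expect to
pay for this when the opponent does know. Conitzer and Sandholm~\cite{CS}
proposed to measure that price by the total loss, relative to the value of the
game. They call a family of games \emph{BL-WoLF-learnable} if the expected
total loss can be bounded independently of the number of rounds.

Their first example is a contest to get close to a hidden target among $n$
points on a line. Every defeat tells the learner on which side the target lies,
so $\lceil\log_2 n\rceil$ defeats suffice. They next let Nature choose in each
round between two targets, with known probabilities $p_1,p_2$ and known rewards
$r_1\ne r_2$. They again bound the loss logarithmically, provided that
$p_1r_1\ge 2p_2r_2$. These assumptions reduce two targets to one: the reward
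shows which target was drawn, and the weaker target can be ignored.

Without such assumptions the problem is quite different. Think of two
candidates who repeatedly choose platforms and compete for a random voter,
where only one of them knows the electorate. A single defeat may now mean
almost nothing. The opponent may hold an edge that takes arbitrarily long to
detect, and may profit from it all the while. It is not evident that the loss
is bounded at all. On the other hand, the median is still a maximin strategy,
and naming it takes only $\log_2 n$ bits. One might therefore hope that some
noisy form of binary search retains the logarithmic bound.

General methods for unknown games do not settle the matter. Adversarial bandit
algorithms~\cite{ACFS} and optimistic algorithms for matrix games~\cite{OLO}
have bounds that grow roughly as $\sqrt N$ over $N$ rounds. Following Maiti,
Jamieson and Ratliff~\cite{MJR}, Ito et al.~\cite{Ito} obtained $O(\log N)$ for
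games with a pure equilibrium, and Zhang~\cite{Zhang} obtained $O(\log^2N)$ for
all matrix games. These bounds still grow with $N$, and their constants depend
on the game. Work on noisy binary search~\cite{KK} counts queries chosen by the
learner alone, and the count depends on the accuracy sought.

The closest results concern players who see no payoffs at all. Feldman, Kalai
and Tennenholtz~\cite{FKT} showed that imitation gives sublinear loss in
symmetric games. Domansky~\cite{Dom} found bounded loss in a discrete bidding
game. Sandomirskiy~\cite{San} proved a general bound proportional to the number
of strategies the uninformed player needs in order to be optimal for every
prior; see also~\cite{MP}. For the games studied here this gives $O(n)$, which
is the best bound independent of $N$ that we know to follow from earlier work.

We show that the answer is close to $\log^2n$ when stakes are bounded and equal
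actions are a draw. A single learning strategy loses
$O(\log n\cdot\min\{m,\log n\})$ with $m$ targets (Theorem~\ref{th:upper}).
Conversely, an opponent can make the learner pay for a separate search for each
of about $\log n/\log\log n$ targets (Theorem~\ref{th:lower}). The two bounds
match up to a constant for $m\le\log n/\log\log n$. For larger $m$ we leave a
factor of at most $O(\log\log n)$ open.

Several of our tools are borrowed. Playing at a weighted median goes back to
Horstein~\cite{Hor}. Our multiplicative update and its second-order analysis
follow Cesa-Bianchi, Mansour and Stoltz~\cite{CMS}. Acting so that a pool of
gamblers cannot gain is the idea of defensive forecasting~\cite{VTS}. Stepping
toward the opponent is known from bidding games~\cite{Dom}. Profiting from many
slight revelations is classical for informed players~\cite{AM,Zam}. What we add
is a learner that uses the opponent's actions and the payoffs together, at all
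scales, and a construction that forces one search after another.

Section~\ref{se:def} sets up the games. Section~\ref{se:upper} gives the
learning strategy. Sections~\ref{se:one} and~\ref{se:many} prove the lower
bounds for one target and for many.

\section{Basic definitions}
\label{se:def}

As in~\cite{CS}, player 1 is the learner and player 2 is the opponent.

\subsection{The stage game}

\begin{family}
Fix $n\ge2$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. In
\emph{get-close-to-one-of-many-targets}, both players have actions $1,\dots,n$.
A game is a finite list of at most $m$ targets. Target $i$ has a position
$k_i\in\{1,\dots,n\}$, a probability $p_i$, and a stake $r_i\in(0,1]$. In each
round Nature independently draws target $i$ with probability $p_i$.
\begin{itemize}
\item If one action is strictly closer to $k_i$, its player wins $r_i$ from the
other player.
\item Otherwise, and in particular if the actions are equal, the round is a
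draw.
\end{itemize}
\emph{Hidden from player 1:} the whole list.
\end{family}

When player 1 plays $a$ and player 2 plays $b$, we call $d=\sgn(b-a)$ the
\emph{direction} and $x=(a+b)/2$ the \emph{midpoint} of the round. The round is
\emph{contested} if $d\neq0$. Its midpoint then lies in
$X=\{\frac32,2,\frac52,\dots,n-\frac12\}$. Let $y\in[-1,1]$ be the amount that
player 1 pays. If target $i$ is drawn, then $y=d\,r_i\sgn(k_i-x)$. Hence
\begin{equation}
\E[y\mid a,b]=d\,f(x),\qquad\text{where}\quad
f(x)=\sum_i p_ir_i\sgn(k_i-x).
\label{eq:f}
\end{equation}
The function $f$ is nonincreasing, with values in $[-1,1]$.

\begin{defin}
An action $a$ is a \emph{balance point} of a function $h$ on $X$ if $h(x)\ge0$
for all $x<a$ and $h(x)\le0$ for all $x>a$.
\end{defin}

Every nonincreasing $h$ has a balance point: take the least $a$ such that $a=n$
or $h(a+\frac12)\le0$. By~\eqref{eq:f}, a balance point of $f$ guarantees
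either player an expected payoff of at least $0$. So the value of the game is
$0$, and $y$ is player 1's loss relative to the value.

\subsection{The cost of learning}

Actions are chosen simultaneously. After each round, both actions and the
payoff are observed. Player 2 knows the game and player 1's learning strategy.
Both players may randomize.

\begin{defin}[\cite{CS}]
A family is \emph{BL-WoLF-learnable with loss $l$} if some learning strategy
keeps the expected shortfall from the value, summed over rounds $1,\dots,N$, at
or below $l$. This must hold for all $N$, all games of the family, and all
opponents.
\end{defin}

We write $\cost(n,m)$ for the infimum of such $l$ for
\emph{get-close-to-one-of-many-targets}.

\subsection{Why equal actions are a draw}

In~\cite{CS}, if both players play $a$, then player 1 wins when the target is
to the right of $a$ and loses when it is to the left. We call this the
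\emph{original tie rule}. An argument of the kind familiar from
bandits~\cite{LR} shows that it leaves no finite cost to determine.

\begin{thm}
Under the original tie rule, the family with $n=m=3$ is not BL-WoLF-learnable
with any finite loss.
\end{thm}

\begin{proof}
Put targets with stake $1$ at $1,2,3$. Their probabilities are $(.45,.45,.1)$
in game $A$ and $(.45,.1,.45)$ in game $B$. Player 1's expected payoffs are
\[
A:\begin{pmatrix}.55&-.1&.35\\ .1&-.35&.8\\ -.35&-.8&-.9\end{pmatrix},
\qquad
B:\begin{pmatrix}.55&-.1&0\\ .1&0&.1\\ 0&-.1&-.55\end{pmatrix}.
\]
The values are $-.1$ and $0$. Let player 2 always play $2$, which is optimal in
both games.

Suppose that the loss in $A$ is bounded. Actions $2$ and $3$ each lose at least
$.25$ there, so almost surely they are played only finitely often. Hence some
finite history has positive probability in $A$ and is followed, with positive
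probability, by action $1$ forever. That history also has positive probability
in $B$, and the outcome of action $1$ has the same distribution in both games.
So in $B$, too, action $1$ is played forever with positive probability. Each
such play loses $.1$ in expectation, and no action gains. The loss in $B$ is
therefore unbounded.
\end{proof}

\section{BL-WoLF-learnability with any number of targets}
\label{se:upper}

Our learning strategy has two phases. The first lasts for $T=n^2$ contested
rounds and supplies a starting point for the second, which lasts forever. We
begin with the second.

\subsection{Walking toward the opponent}

To \emph{walk} is to play $a+d$ after a round in which one played $a$ and the
direction was $d$. Walking makes no use of payoffs.

\begin{lemma}
\label{le:walk}
Let $x_0\in X$. If player 1 walks from $\lfloor x_0\rfloor$, its expected loss
over any number of rounds is at most $n|f(x_0)|$.
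\end{lemma}

\begin{proof}
Let $k$ be a balance point of $f$. Let $\Phi(a)\geq 0$ be the sum of $|f(e)|$
over the points $e\in\mathbb Z+\frac12$ between $a$ and $k$. Then
$\Phi(a)-\Phi(a+1)=f(a+\frac12)$. Since $f$ is nonincreasing, a contested round
has expected loss
\[
d\,f(x)\le d\,f(a+d/2)=\Phi(a)-\Phi(a+d).
\]
Other rounds have no loss and no move. Summing, the expected loss is at most
$\Phi(\lfloor x_0\rfloor)$. If $k>\lfloor x_0\rfloor$, each $e$ in that sum has
$e\ge x_0$, so $0\le f(e)\le f(x_0)$. If $k<\lfloor x_0\rfloor$, each has
$e<x_0$, so $f(x_0)\le f(e)\le0$. There are fewer than $n$ terms.
\end{proof}

\subsection{Balancing a pool of bets}

Let $H$ be the set of nonincreasing functions from $X$ to the multiples of
$1/T$ in $[-1,1]$. Let $\nu(h)$ count the \emph{jumps} of $h$, that is, the
pairs of consecutive points of $X$ at which its values differ. Put $Z=12n^3$,
and give $h$ the initial weight $w(h)=Z^{-\nu(h)-1}$. At most
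$(2n)^\nu(2T+1)^{\nu+1}\le(Z/2)^{\nu+1}$ functions have exactly $\nu$ jumps.
The initial weights therefore sum to at most $1$.

In the first phase, player 1 plays a balance point of the nonincreasing
function $W=\sum_h w(h)h$. After each contested round it updates all weights by
\[
w(h)\leftarrow w(h)\Big(1+\frac{d(1+y)h(x)}{8}\Big).
\]
The factors lie in $[\frac34,\frac54]$, so the weights stay positive. The
signal $d(1+y)$ has mean $d+f(x)$. Its first part accounts for the loss. Its
second part pays for the variance of the update.

Fix a horizon $N$. Let $S$ be the set of contested rounds of the first phase
among rounds $1,\dots,N$. Thus $|S|\le T$.

\begin{lemma}
\label{le:bet}
If $h\in H$ satisfies $h^2\le fh$ on $X$, then
\[
\E\sum_{t\in S}\Big(d_t+\frac{f(x_t)}2\Big)h(x_t)\le 8(\nu(h)+1)\ln Z.
\]
\end{lemma}

\begin{proof}
An update changes the total weight by $d(1+y)W(x)/8$. This is at most $0$,
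because $1+y\ge0$ and player 1 plays a balance point of $W$. So $w(h)\le1$ at
all times. With $u_t=d_t(1+y_t)h(x_t)/8$, this says that
\[
\sum_{t\in S}\ln(1+u_t)\le(\nu(h)+1)\ln Z.
\]
Since $|u_t|\le\frac14$, we have $\ln(1+u_t)\ge u_t-u_t^2$. Also
$u_t^2\le h(x_t)^2/16\le f(x_t)h(x_t)/16$. The past and the two actions of
round $t$ determine whether $t\in S$. Given these, $u_t$ has mean
$(d_t+f(x_t))h(x_t)/8$ for $t\in S$, by~\eqref{eq:f}. Taking expectations
proves the claim.
\end{proof}

\subsection{The complete strategy}

After $T$ contested rounds, player 1 picks one of their $T$ midpoints uniformly
at random, rounds it down, and walks from there forever. The strategy depends
only on $n$.

\begin{thm}
\label{th:upper}
For all $n\ge2$ and all $m$, including $m=\infty$, the family
\emph{get-close-to-one-of-many-targets} is BL-WoLF-learnable with loss
\[
2+8\ln(12n^3)\cdot\min\{2m+1,\;3+6\ln n\}.
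\]
\end{thm}

\begin{proof}
By Lemma~\ref{le:walk}, the expected loss over $N$ rounds is at most
\[
\E\sum_{t\in S}\Big(d_tf(x_t)+\frac nT|f(x_t)|\Big)
\le\frac12+\E\sum_{t\in S}\Big(d_t+\frac{f(x_t)}2\Big)f(x_t).
\]
The left side is an upper bound whether or not the second phase is reached. The
inequality uses $\frac nT|f|\le\frac12f^2+\frac1{2T}$.

Let $g$ be $f$ rounded toward zero to a multiple of $1/T$. Then $g\in H$ and
$g^2\le fg$. Replacing the last factor $f(x_t)$ by $g(x_t)$ changes each term
by at most $3/(2T)$. So the expected loss is at most
\begin{equation}
2+\E\sum_{t\in S}\Big(d_t+\frac{f(x_t)}2\Big)g(x_t).
\label{eq:rounded}
\end{equation}
Each target causes at most two jumps, so $\nu(g)\le2m$. Lemma~\ref{le:bet} with
$h=g$ gives the first bound.

For the second bound, define for $i=1,\dots,T$
\[
h_i=\frac iT\Big(\one\{f\ge i/T\}-\one\{f\le-i/T\}\Big).
\]
Each $h_i$ lies in $H$, has at most two jumps, and satisfies $h_i^2\le fh_i$.
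Moreover $g=\sum_i h_i/i$. Applying Lemma~\ref{le:bet} to each $h_i$ bounds the
expectation in~\eqref{eq:rounded} by
$24\ln Z\sum_{i\le T}1/i\le24(1+2\ln n)\ln Z$.
\end{proof}

In particular, when equal actions draw, two targets cost $O(\log n)$ with no
dominance condition. The probabilities and stakes need not be known, and the
stakes need not differ.

\section{A lower bound with one target}
\label{se:one}

We first record that randomization and averaging cannot improve the order of
the loss of binary search. This simple argument supplies the cases $m\le2$ of
our main lower bound.

\begin{thm}
\label{th:one}
With one target of stake $1$, every learning strategy has worst-case expected
loss $\Omega(\log n)$. This holds under either tie rule.
\end{thm}

\begin{proof}
Choose the target uniformly. Player 2 will keep it uniform, given the history,
on an interval $C$ of some size $w$. Once $w$ is below a constant $w_0$,
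player 2 simply plays the target forever. Until then, it splits $C$ into a left
half $C_1$ and a right half $C_2$, with middle points $b_1$ and $b_2$, all up
to rounding. It plays $b_i$ if the target is in $C_i$.

Consider the targets on which an action $a$ avoids defeat, ignoring $O(1)$
exceptions. If $a<b_1$, they lie to the left of $b_1$. If $a>b_2$, they lie to
the right of $b_2$. If $b_1<a<b_2$, they lie between $(a+b_1)/2$ and
$(a+b_2)/2$. In each case there are at most $w/4+O(1)$ of them. If $a=b_i$,
player 1 loses on all but $O(1)$ targets of the other half. On $C_i$ its wins
then exceed its defeats by $O(1)$ at most, under either tie rule. So the
expected loss of the round is at least $\frac12-O(1/w)$, which is at least
$\frac13$ for a suitable $w_0$.

The observation $(b,y)$ divides $C$ into at most six intervals. Fix player 1's
random choices and let $N=\lfloor\frac12\log_6n\rfloor$. Stop the process after
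$N$ rounds or when $w<w_0$. It then has at most $6^N$ possible final intervals.
So it reaches $w<w_0$ with probability at most $6^Nw_0/n=o(1)$. The expected
loss over $N$ rounds is therefore at least $(\frac13-o(1))N$.
\end{proof}

\section{A lower bound with many targets}
\label{se:many}

We build a game in which $f$ is a staircase. Its first step falls from a height
$\lambda$ to almost zero, at a hidden place $s$. With small probability $f$ is
slightly negative beyond $s$, and then $s$ is the maximin action. This
possibility is too costly to ignore and too faint to test quickly, so player 1
has to search for $s$. Usually, however, $f$ is still slightly positive beyond
$s$. The search was then wasted, and the same situation recurs further to the
right on a smaller scale.

Throughout this section, $n$ exceeds a sufficiently large absolute constant,
and $m\ge3$ until the final theorem.

\subsection{A specific game family}

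Put $L=\ln n$ and
\[
J=\min\Big\{m-2,\Big\lfloor\frac{L}{60\ln L}\Big\rfloor\Big\},\qquad
\delta=\frac1L,\qquad\rho=\frac1{L^5},\qquad\beta=n^{-1/2},
\]
\[
\lambda_j=(\rho/8)^j,\qquad\eta_j=\lambda_j/L^4,\qquad
\gamma_j=\rho\lambda_j^2/16.
\]
We have $\lambda_J\ge n^{-1/12-o(1)}$. Hence, for $1\le j\le J$,
\begin{equation}
\delta\eta_j=\rho\lambda_j=8\lambda_{j+1},\qquad
\eta_j^2=\frac{16\gamma_j}{L^3},\qquad
\beta\le n^{-3/10}\gamma_j,\qquad\lambda_j\le\frac1{30}.
\label{eq:par}
\end{equation}
Let $D_j=8^{J-j}\lceil n^{3/4}\rceil$, and define the \emph{blocks}
$B_j=\{n-2D_j+1,\dots,n-D_j\}$. Since $D_1=n^{3/4+o(1)}$, they lie in
$\{3,\dots,n-2\}$, ordered from left to right.

\begin{family}
A \emph{staircase} is specified by $s_j\in B_j$ and $\omega_j\in\{0,1\}$ for
$j=1,\dots,J$. Let $\tau$ be the first $j$ with $\omega_j=1$, or $J$ if there
is none. Put $v_0=\lambda_1$. For $1\le j\le\tau$, put $v_j=\lambda_{j+1}$ if
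$\omega_j=0$, and $v_j=-\eta_j$ if $\omega_j=1$. All stakes are $1$, and there
are targets
\begin{itemize}
\item at $1$, with probability $(1-v_0)/2$;
\item at $s_j$, with probability $(v_{j-1}-v_j)/2$, for $1\le j\le\tau$;
\item at $n$, with probability $(1+v_\tau)/2$.
\end{itemize}
\emph{Hidden from player 1:} all the $s_j$ and $\omega_j$.
\end{family}

A staircase has at most $J+2\le m$ targets. Between consecutive targets, $f$
takes the values $v_0,v_1,\dots,v_\tau$ in turn. At $s_j$ it equals
$(v_{j-1}+v_j)/2$. We choose a staircase at random, with $s_j$ uniform on
$B_j$, with $\Pr(\omega_j=1)=\delta$, and with all these choices independent.

Player 2 proceeds through \emph{epochs} $1,\dots,\tau$. For the analysis we
imagine a referee who makes announcements about the hidden variables. Player 2
can simulate the referee, and player 1 need not hear it. The \emph{record}
consists of all actions, payoffs and announcements so far. The \emph{posterior}
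is the conditional distribution given the record. Given the record, player 1's
next action is independent of the hidden variables and of player 2's next
action.

During epoch $j$, player 2 and the referee will use only $s_j$ and the record.
When the epoch is over, the referee announces $s_j$ and $\omega_j$. Player 2's
actions in the epoch will lie in
\[
B_j^+=\{\min B_j-1,\dots,\max B_j+1\}.
\]
Whatever player 1 does, every midpoint of the epoch is then at most
$n-(D_j-1)/2$. We call the points up to this bound \emph{visible}. They include
$B_j^+$, and they lie strictly to the left of $n$ and of all later blocks. So
the distribution of payoffs in epoch $j$ does not depend on later variables. By
induction, \emph{when epoch $j$ begins, the posterior of $(s_j,\omega_j)$
equals its prior.}

\subsection{A central lemma}

Fix an epoch $j$ and drop the subscript $j$. Write $\theta=(s,\omega)$. The
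next lemma lets player 2 make a steady profit while giving away only a
proportional amount of information.

We write $I$ for mutual information in nats, and $\kl(u,v)$ for the relative
entropy between Bernoulli distributions with means $u$ and $v$. Besides the
chain rule, we use two standard facts. First, for any distribution $Q$,
\begin{equation}
I(\theta;Y)\le\E\,\KL\big(\mathrm{law}(Y\mid\theta)\,\|\,Q\big).
\label{eq:ref}
\end{equation}
Second,
\begin{equation}
\frac{(u-v)^2}{2\max\{u,v\}}\le\kl(u,v)\le\frac{(u-v)^2}{v(1-v)}.
\label{eq:kl}
\end{equation}
In particular, a $\pm1$ variable with mean $\mu$ has relative entropy at most
$\mu^2$ with respect to a fair sign.

\begin{lemma}
\label{le:round}
Suppose that the posterior satisfies $\Pr(s=v)\le\beta$ for every $v$, and
$\delta/2\le\Pr(\omega=1)\le2\delta$. Then player 2 has a randomized choice of
$b\in B^+$, depending on $\theta$ only through $s$, with the following
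property. For every action $a$, the expected loss $\ell$ of the round satisfies
\[
\text{(i)}\ \ \ell\ge\gamma/12,\qquad
\text{(ii)}\ \ I(\theta;b,y)\le2200\,\ell,
\]
and in addition (iii) $I(\omega;b,y\mid s)\le\eta^2+2\beta$. All quantities are
computed under the posterior.
\end{lemma}

\begin{proof}
Let $\bar f$ be the posterior mean of $f$; it is nonincreasing. At visible
points $x$ we have $f(x)\ge\lambda\one\{s>x\}-\eta\omega$. If also
$x\ge\min B^+$, then $f(x)\le\rho\lambda/8-\eta\omega+2\lambda\one\{s\ge x\}$.
Taking means and using $\delta\eta=\rho\lambda$ gives, on these respective
ranges,
\begin{align}
\lambda\Pr(s>x)&\le\bar f(x)+2\rho\lambda,\label{eq:tailup}\\
2\lambda\Pr(s\ge x)&\ge\bar f(x)+3\rho\lambda/8.\label{eq:taillow}
\end{align}

\emph{The strategy.}
We have $\bar f(\min B^+)=\lambda\ge\gamma$. By~\eqref{eq:taillow},
$\bar f(\max B^+)\le-3\rho\lambda/8\le-\gamma$. Let $b_-$ be the last point of
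$B^+$ with $\bar f\ge\gamma$, and $b_+$ the first with $\bar f\le-\gamma$. For
consecutive integers $v,v+1$ in $B^+$,
\[
\bar f(v)-\bar f(v+1)\le\lambda\Pr(s\in\{v,v+1\})\le2\lambda\beta\le\gamma/2.
\]
Therefore $|\bar f|\le3\gamma/2$ on $[b_-,b_+]$. Let $G$ be the event $s>b_+$.
Applying \eqref{eq:taillow} and \eqref{eq:tailup} at $b_+$ gives
\[
\frac\rho8\le\frac{3\rho}{16}-\frac{3\gamma}{4\lambda}-\beta
\le\Pr(G)\le2\rho.
\]
Let $z=(b_-+b_+)/2$. Put $q=\frac23$ if $\bar f(z)\ge0$, and $q=\frac13$
otherwise. Player 2 plays $b_+$ with probability $q+\lambda\one_G$, and
otherwise plays $b_-$.

\emph{The loss.}
Let $x_\pm=(a+b_\pm)/2$ and $F_\pm=\sgn(b_\pm-a)f(x_\pm)$. Then
\begin{equation}
\ell=q\,\E F_++(1-q)\,\E F_-+\lambda\,\E[\one_G(F_+-F_-)].
\label{eq:loss}
\end{equation}
Put $e=\max\{0,\bar f(x_-)-\bar f(b_-)\}$, which is $0$ unless $a<b_-$. We
prove (i) in the stronger form
\begin{equation}
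\ell\ge\gamma/12+e/4.
\label{eq:strong}
\end{equation}

Suppose first that $b_-\le a\le b_+$. Both midpoints lie in $[b_-,b_+]$, so the
first two terms of~\eqref{eq:loss} total at least $-3\gamma/2$. On $G$ we have
$f(x_\pm)=\lambda$, and so $F_+-F_-\ge\lambda$. The last term is therefore at
least $\lambda^2\rho/8=2\gamma$, and $\ell\ge\gamma/2$.

Suppose next that $a>b_+$. Then $F_+-F_-=f(x_-)-f(x_+)\ge0$. Since $x_+>b_+$
and $x_->z$, we get $\ell\ge q\gamma-(1-q)\bar f(z)$. If $\bar f(z)\ge0$, this
is at least $\frac23\gamma-\frac12\gamma=\gamma/6$. Otherwise it is at least
$\gamma/3$.

Suppose finally that $a<b_-$. Then $F_+-F_-\le0$, so deleting $\one_G$
from~\eqref{eq:loss} can only lower the expression. Since $x_+<z$ and
$\bar f(x_-)\ge\gamma+e$,
\[
\ell\ge(q+\lambda)\bar f(z)+(1-q-\lambda)(\gamma+e).
\]
Recall that $\lambda\le\frac1{30}$. If $\bar f(z)\ge0$, the right side is at
least $\frac3{10}(\gamma+e)$. Otherwise it is at least
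$-\frac{11}{30}\cdot\frac32\gamma+\frac{19}{30}(\gamma+e)
=\frac1{12}\gamma+\frac{19}{30}e$. This proves~\eqref{eq:strong}.

\emph{The information about $\theta$.}
By \eqref{eq:ref} and \eqref{eq:kl},
\[
I(\theta;b)\le\Pr(G)\frac{\lambda^2}{q(1-q)}\le9\rho\lambda^2=144\gamma.
\]
Now condition on $b$, with midpoint $x$. If $a=b$ or $x<\min B$, the
distribution of $y$ does not depend on $\theta$. Otherwise
apply~\eqref{eq:ref}, with $Q$ giving probability $\beta$ to $0$ and
$(1-\beta)/2$ to each of $\pm1$. When $s\ne x$, a draw is impossible, and the
relative entropy is at most
\[
f(x)^2+2\beta\le\lambda^2\one\{s>x_-\}+\eta^2+2\beta.
\]
When $s=x$, it is at most $\ln(1/\beta)\le L$. The latter case requires
$s\in\{x_-,x_+\}$, which has probability at most $2\beta$. Averaging over
$(\theta,b)$ and using \eqref{eq:par} and \eqref{eq:tailup},
\[
I(\theta;y\mid b)\le\lambda^2\Pr(s>x_-)+\eta^2+2\beta(1+L)
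\le32\gamma+\lambda\bar f(x_-)+\gamma\le34\gamma+e.
\]
So $I(\theta;b,y)\le178\gamma+e$, and (ii) follows from~\eqref{eq:strong}.

\emph{The information about $\omega$.}
Given $s$, the action $b$ is independent of $\omega$. Given $s$ and $b$, so is
$y$ if $a=b$ or $x<s$. If $a\ne b$ and $x>s$, then $y$ is a sign whose mean has
absolute value at most $\eta$, for either value of $\omega$. It then carries
information at most $\eta^2$. The remaining case $x=s$ has probability at most
$2\beta$, and the information in it is at most $\ln2$. This proves (iii).
\end{proof}

\subsection{The loss over all epochs}

Let $M=\lceil L/\gamma\rceil$. An epoch repeats the following steps until it
ends.
\begin{enumerate}
\item While some $v$ has posterior probability $\Pr(s=v)>\beta$, the referee
announces, for the least such $v$, whether $s=v$. If the answer is yes, the
epoch ends and is called \emph{exposed}.
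\item If the posterior probability of $\omega=1$ is outside
$[\delta/2,2\delta]$, the epoch ends and is called \emph{tipped}. Otherwise, if
it has already had $M$ rounds, it ends and is called \emph{complete}.
\item One round is played, with player 2 using Lemma~\ref{le:round}.
\end{enumerate}
Every negative answer eliminates a point of $B$. So an epoch has at most $|B|$
such announcements and at most $M$ rounds.

\begin{lemma}
\label{le:epoch}
There is an absolute constant $c_0>0$ such that, given any record at which an
epoch begins, player 1's expected loss $\Lambda$ in that epoch is at least
$c_0L$.
\end{lemma}

\begin{proof}
Condition throughout on the initial record. Let $R$ be the record when the
epoch ends, before $\theta$ is announced.

We first show that the epoch is rarely tipped. Since $s$ and $\omega$ are
independent, $I(\omega;R)\le I(\omega;R\mid s)$. Expand the latter by the chain
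rule. The announcements and player 1's actions contribute nothing. By
Lemma~\ref{le:round}(iii) and~\eqref{eq:par},
\[
I(\omega;R)\le M(\eta^2+2\beta)\le33/L^2.
\]
On the other hand, $I(\omega;R)=\E\,\kl(\Pr(\omega=1\mid R),\delta)$.
By~\eqref{eq:kl}, the quantity inside this expectation is at least $\delta/8$
when the epoch is tipped. Hence $\Pr(\text{tipped})\le264/L\le\frac14$.

We next show that exposure is costly. Let $\pi$ be the current posterior of
$s$, and follow
\[
U=\ln\big(|B|\,\pi(s)\big),
\]
evaluated at the true $s$. We do not update $U$ after a positive answer.
Initially $U=0$. A round with action $a$ raises $U$ in expectation by
$I(s;b,y)$. By Lemma~\ref{le:round}(ii), this is at most $2200$ times the
round's expected loss. An announcement about a point of posterior probability
$\alpha$ raises $U$ in expectation by $-(1-\alpha)\ln(1-\alpha)\le\alpha$. Here
$\alpha$ is also the probability that this announcement ends the epoch. So all
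announcements together contribute at most $1$, and
\[
\E\,U_{\mathrm{end}}\le2200\Lambda+1.
\]
If the epoch is exposed, then $U_{\mathrm{end}}\ge\ln(|B|\beta)\ge L/4$. For
any other $R$, the conditional mean of $U_{\mathrm{end}}$ is the relative
entropy of $\pi$ with respect to the uniform distribution, which is
nonnegative. Therefore
\[
\Pr(\text{exposed})\cdot L/4\le2200\Lambda+1.
\]

If $\Pr(\text{exposed})\ge\frac14$, this gives $\Lambda\ge(L/16-1)/2200$.
Otherwise the epoch is complete with probability at least $\frac12$, so its
expected number of rounds is at least $M/2$. Lemma~\ref{le:round}(i) then gives
$\Lambda\ge M\gamma/24\ge L/24$.
\end{proof}

\begin{thm}
\label{th:lower}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and
all $m$, including $m=\infty$,
\[
\cost(n,m)\ge c\,\ln n\cdot\min\Big\{m,\frac{\ln n}{\ln\ln n}\Big\}.
\]
This remains true if player 1 knows that all stakes equal $1$.
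\end{thm}

\begin{proof}
For $m\le2$, use Theorem~\ref{th:one}. For $m\ge3$, fix a learning strategy and
draw a random staircase. Player 2 runs epochs $1,\dots,\tau$ and afterwards
plays a balance point of $f$. All epochs end within
$N=\sum_{j\le J}\lceil L/\gamma_j\rceil$ rounds, and later rounds have
nonnegative expected loss. Epoch $j$ takes place with probability
$(1-\delta)^{j-1}\ge1-J/L\ge\frac12$. By Lemma~\ref{le:epoch}, the expected
loss over $N$ rounds is at least $c_0JL/2$. Some particular staircase therefore
causes at least this expected loss. Finally, $J$ is at least a constant
multiple of $\min\{m,L/\ln L\}$.
\end{proof}

\section{Conclusions and future research}

We have determined, up to a doubly logarithmic factor, how far the loss bound
for \emph{get-close-to-the-target} extends to random targets, when stakes are
bounded and equal actions draw. The loss stays bounded, and indeed
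polylogarithmic in $n$, for every distribution of targets. It does not stay
logarithmic. Theorems~\ref{th:upper} and~\ref{th:lower} give
\[
\cost(n,m)=\Theta(m\log n)\qquad\text{for }m\le\log n/\log\log n,
\]
and they place $\cost(n,\infty)$ between $\Omega(\log^2n/\log\log n)$ and
$O(\log^2n)$. In the staircase games, player 1 pays repeatedly to locate
targets that turn out not to be the maximin action.

The exact order of $\cost(n,\infty)$ remains open. Our learner pays $O(\log n)$
for each halving of the height of $f$. Our opponent has to lower that height by
a power of $\log n$ between consecutive searches, and this difference accounts
for the gap. It would also be interesting to treat targets on trees or in the
plane. In the plane, a pure maximin strategy need no longer exist.

\end{document}
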